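\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Sharp Bounds for Threshold Strategies under Harvesting Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ergodic harvesting of a positive recurrent diffusion when the harvesting rate is capped by a function of the biomass. Existing optimality results for threshold strategies in this problem assume a single-peaked drift. We determine exactly how much such strategies can lose without that assumption. If the drift has $n$ stable equilibria and the quota is non-decreasing, then, under standard boundary conditions, the optimal yield is at most $\Gamma_n$ times the best threshold yield, where $\Gamma_n\in(n,n+1)$ is an explicit constant. For general locally bounded quotas the factor is $n+1$. Both factors are best possible for every $n$. In particular, with one carrying capacity and a non-decreasing quota, thresholds secure the fraction $1/\Gamma_1\approx0.778$ of the optimal yield, and no larger fraction can be guaranteed. With one carrying capacity and general quotas, the sharp fraction for strategies with $j$ harvesting bands is $j/(j+1)$.
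\end{abstract}

\section{Introduction}

A threshold strategy leaves a population alone below a critical biomass and harvests as fast as permitted above it. Such a rule has one parameter and is easy to implement, and it is optimal in many stochastic growth models. The proofs of optimality usually rest on assumptions about the shape of the growth curve. Since this shape is rarely known with precision, one would like to know what a threshold achieves when the assumptions fail.

For the long-run average yield and singular controls, reflection at a barrier was shown to be optimal for single-peaked drifts by Alvarez and Hening~\cite{AH} and by Liang et al.~\cite{LLZ}; see also Cohen et al.~\cite{CHS}. Saarinen~\cite{S} recently proved that the shape of the drift plays no role there: under mild boundary conditions, the supremum of the barrier yields equals the value of the singular problem. For bounded harvesting rates, Hening et al.~\cite{HNUW} proved threshold optimality when the per-capita rate is bounded and the drift has a unique maximum. Closest to our work is the paper of Ekstr\"om, Mata and Saarinen~\cite{EMS}, in which the rate is bounded by a quota $k(x)$ depending on the biomass $x$. They prove that a threshold is optimal under boundary and integrability conditions and two structural hypotheses:
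\begin{enumerate}
\item the drift $\mu$ first increases and then decreases;
\item the quota $k$ is non-decreasing.
\end{enumerate}
For a discounted criterion, state-dependent bounds are treated by Gu\'erin et al.~\cite{GMRR}, and Gao et al.~\cite{GWWZ} exhibit bounded-rate models in which no threshold is optimal. These works address whether a threshold is optimal. We are not aware of an earlier sharp bound on its loss in the ergodic problem with a quota.

Our main result gives the exact worst case when the first hypothesis, or both, are removed. Of the shape of the drift we retain only the number $n$ of stable equilibria of $\dot x=\mu(x)$; the drift may have any number of peaks. Let $\beta^*$ be the optimal yield and $\beta_1$ the supremum of the threshold yields. Over the positive recurrent models of Assumption~\ref{ass} with a non-decreasing quota, the supremum of $\beta^*/\beta_1$ is
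\begin{equation}\label{Gamma}
\Gamma_n:=\sup_{0<q\le1,\;D>0}\ \frac{(1-q)(1-e^{-D})+nqD}{\int_0^D\max\{e^{-t},q\}\,dt}.
\end{equation}
If the quota need not be monotone, the supremum is $n+1$. We show that $1.2854<\Gamma_1\le9/7$. Thus, for a population with one carrying capacity and a non-decreasing quota, thresholds always earn at least $7/9$ of the optimum, but they can lose more than $22$ per cent of it. Since $\Gamma_n>n$, no guarantee holds uniformly in the number of equilibria, whereas in the singular problem nothing is lost for any $n$. We also prove that strategies with $n+j-1$ harvesting bands earn the fraction $j/(j+1)$ of the optimum, and that this is sharp for $n=1$ and general quotas.

The proofs use the speed measure as a space coordinate, in which a feedback strategy becomes a hazard rate. The resulting inequalities are in the spirit of the prophet inequality for threshold rules of Samuel-Cahn~\cite{SC}, although our benchmark has no foresight and our objective is a ratio. The key step is a weighted comparison with a constant hazard rate, akin to the exponential comparisons of reliability theory~\cite{BP}. To cover non-Markovian controls we use the idea, found in \cite{CHS,LLZ,EMS}, of perturbing the Hamilton--Jacobi--Bellman equation to obtain a supersolution that is bounded from below.

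Section~\ref{sec:model} sets up the model, and Section~\ref{sec:feedback} reduces the problem to feedback strategies. The upper bounds on $\beta^*/\beta_1$ are proved in Section~\ref{sec:upper}, and matching examples are built in Section~\ref{sec:lower}. Section~\ref{sec:bands} treats strategies with several bands, and Section~\ref{sec:ill} describes a nearly extremal population in numbers.

\section{Problem formulation and standing assumptions}\label{sec:model}

We use the control problem of \cite{EMS}. Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. The harvested biomass follows
\begin{equation}\label{sde}
dX^\nu_t=\mu(X^\nu_t)\,dt+\sigma(X^\nu_t)\,dW_t-d\nu_t,\qquad X^\nu_0=x>0.
\end{equation}
A continuous, adapted, non-decreasing process $\nu$ with $\nu_0=0$ is \emph{admissible} if \eqref{sde} has a unique strong solution up to $\tau^\nu=\inf\{t:X^\nu_t\le0\}$ and $d\nu_t\le k(X^\nu_t)\one_{\{t\le\tau^\nu\}}dt$. We write $\mathcal V$ for the set of admissible controls. The aim is to maximize
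\[
J(x;\nu)=\liminf_{T\to\infty}\frac{\mathbb E_x[\nu_T]}{T}.
\]
The threshold strategy $\nu^b$ harvests at the rate $k(X_t)\one_{\{X_t\ge b\}}$.

Fix a primitive $B$ of $2\mu/\sigma^2$ on $(0,\infty)$. The scale density and the speed measure of the unharvested process are $S'=e^{-B}$ and $m(dx)=2\sigma^{-2}(x)e^{B(x)}dx$. Its generator is
\[
\mathcal A=\frac{\sigma^2}{2}\frac{d^2}{dx^2}+\mu\frac d{dx}=\frac{d}{dm}\frac d{dS}.
\]

\begin{assumption}\label{ass}
The functions $\mu$ and $\sigma$ are locally Lipschitz on $[0,\infty)$, and $\sigma>0$ on $(0,\infty)$. In addition,
\begin{enumerate}[(i)]
\item $m((0,\infty))<\infty$, $S(0+)=-\infty$ and $S'(\infty)=\infty$;
\item for some $n\ge1$ there are points $0=r_0<K_1<r_1<\dots<K_n<r_n=\infty$ such that $\mu\ge0$ on $(r_{i-1},K_i)$ and $\mu\le0$ on $(K_i,r_i)$ for $i=1,\dots,n$;
\item $k:[0,\infty)\to[0,\infty)$ is Borel, locally bounded, and positive on $(0,\infty)$.
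\end{enumerate}
\end{assumption}

\begin{remark}
Item (ii) is what we mean by $n$ stable equilibria. For $n=1$ it says only that the drift is non-negative below a carrying capacity $K_1$ and non-positive above it. Assumption~2.1 of \cite{EMS} implies Assumption~\ref{ass} with $n=1$. We impose no condition on the fully harvested process, which may become extinct.
\end{remark}

\section{Feedback strategies}\label{sec:feedback}

Let Assumption~\ref{ass} hold. Put $M(x)=m((0,x))$ and $L=M(\infty)$. We use $u=M(x)\in(0,L)$ as the space variable and define
\[
g(M(x))=\frac1{S'(x)},\qquad \kappa(M(x))=k(x),\qquad \lambda=\frac\kappa g .
\]
Then $\lambda$ is locally bounded on $(0,L)$, and
\begin{equation}\label{coord}
g'(M(x))=\mu(x),\qquad \frac{2k(x)}{\sigma^2(x)}\,dx=\lambda(u)\,du .
\end{equation}
Thus $g$ is positive and $C^1$ on $(0,L)$. It satisfies $g'\le0$ on the intervals
\[
I_i:=[M(K_i),M(r_i)]\cap(0,L),\qquad i=1,\dots,n,
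\]
and $g'\ge0$ elsewhere. In particular $g(0+)$ exists. By Assumption~\ref{ass}(i), $g$ extends continuously to $[0,L]$ with $g(0)=g(L)=0$. Since $g$ is bounded and piecewise monotone, $g'$ is integrable.

A \emph{rule} is a Borel function $h:(0,L)\to[0,1]$ such that $h\lambda$ is integrable near $0$. It prescribes the harvesting rate $h(M(x))k(x)$. Let $\mathcal H_0$ be the set of rules that vanish near $0$. For a rule $h$, set
\[
w_h(u)=\exp\Big(-\int_0^uh\lambda\,dv\Big),\quad Y(h)=\int_0^Lh\kappa w_h\,du,\quad Z(h)=\int_0^Lw_h\,du,\quad \beta(h)=\frac{Y(h)}{Z(h)} .
\]
Integration by parts gives
\begin{equation}\label{YZ}
Y(h)=\int_0^Lg\,(-w_h')\,du=\int_0^Lg'w_h\,du,\qquad Z(h)=Lw_h(L)+\int_0^Lu\,(-w_h')\,du .
\end{equation}

\begin{lemma}\label{lem:yield}
Every rule $h$ defines an admissible control $\nu^h$, and $J(x;\nu^h)=\beta(h)$ for all $x>0$.
\end{lemma}

\begin{proof}
On compact subsets of $(0,\infty)$ the controlled drift is bounded and measurable, and $\sigma$ is Lipschitz and bounded away from zero. Localizing \cite[Proposition~5.5.17]{KS} therefore gives a unique strong solution $X$ up to its exit from $(0,\infty)$. By \eqref{coord}, its scale density is $S'/(w_h\circ M)\ge S'$ and its speed measure is $(w_h\circ M)\,m$. The scale function is unbounded at both ends and the speed measure is finite. Hence $X$ stays in $(0,\infty)$ and is positive recurrent, with stationary law $\pi=(w_h\circ M)\,m/Z(h)$.

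By the ergodic theorem \cite[p.~37]{BS}, time averages of $\pi$-integrable functions of $X$ converge almost surely to their $\pi$-means. In view of \eqref{YZ}, both $\nu^h_T/T$ and $T^{-1}\int_0^T\mu(X_t)dt$ tend to $\beta(h)$. Fatou's lemma gives $J(x;\nu^h)\ge\beta(h)$. Since $X\ge0$ and $\mu$ is bounded from above, localization in \eqref{sde} gives $\mathbb E_x[\nu_T^h]\le x+\mathbb E_x\int_0^T\mu(X_t)dt$. The reverse Fatou lemma then yields $J(x;\nu^h)\le\beta(h)$.
\end{proof}

Define
\[
\beta_1:=\sup_{0<u<L}\beta(\one_{[u,L)})=\sup_{b>0}J(x;\nu^b),\qquad \beta^*:=\sup_{h\in\mathcal H_0}\beta(h).
\]
By \eqref{YZ}, we have $0<\beta_1\le\beta^*\le\sup\mu<\infty$.

\begin{remark}
Let $U$ be a random variable in $(0,L]$ with $\mathbb P(U>u)=w_h(u)$ for $u<L$. Then $\beta(h)=\mathbb E[g(U)]/\mathbb E[U]$, and the quota requires the hazard rate of $U$ to be at most $\lambda$. Without a quota $U$ may be deterministic, which corresponds to reflection at a barrier. No ratio $\mathbb E[g(U)]/\mathbb E[U]$ exceeds $\sup_u g(u)/u$, in agreement with \cite{S}.
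\end{remark}

\subsection{Verification theorem}

We next check that general admissible controls do no better than rules.

\begin{theorem}\label{thm:ver}
Under Assumption~\ref{ass}, $\sup_{\nu\in\mathcal V}J(x;\nu)=\beta^*$ for all $x>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:yield}, it suffices to show that $J(x;\nu)\le\gamma+\eps$ whenever $\nu\in\mathcal V$, $\gamma>\beta^*$ and $\eps>0$. Put $\varphi(u)=g(u)-\gamma u$. For $\ell\in(0,L)$, let $V_\ell$ be the locally Lipschitz function that equals $-\gamma L$ on $[\ell,L]$ and solves
\begin{equation}\label{ode}
V'=-\lambda(\varphi-V)^+
\end{equation}
almost everywhere on $(0,\ell)$. Given $u\in(0,L)$, let $h$ be the indicator of $\{v: u\le v<\ell,\ \varphi(v)>V_\ell(v)\}$. Then $(w_hV_\ell)'=\varphi w_h'$ on $(u,L)$, so \eqref{YZ} gives
\[
V_\ell(u)=Y(h)-\gamma Z(h)\le-(\gamma-\beta^*)Z(h)\le-(\gamma-\beta^*)u .
\]
Each $V_\ell$ is non-increasing and solutions of \eqref{ode} cannot cross, so $V_\ell$ increases with $\ell$. Its limit $V$ as $\ell\uparrow L$ solves \eqref{ode} on $(0,L)$, by dominated convergence, and satisfies $-\gamma L\le V<0$.

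Let $F(u)=V(u)+\gamma u+\eps(u-L/2)^+$. Then $F>0$ near $L$. Since $g-F\le\varphi-V$, we also have
\begin{equation}\label{super}
F'+\lambda(g-F)^+\le\gamma+\eps\quad\text{almost everywhere.}
\end{equation}
We claim that $F/g$ may be taken bounded from above near $0$. If $\mu(0)>0$, this follows from $F(u)\le\gamma u$ for $u\le L/2$ and $g(u)/u\to\mu(0)$. If $\mu(0)=0$, choose $u_1<L/2$ with $g'<\gamma$ on $(0,u_1)$. We cannot have $F>g$ on all of $(0,u_1)$. Indeed, $V$ would then be a negative constant exceeding $\varphi$ there, whereas $\varphi(0+)=0$. So either $F<g$ on $(0,u_1)$, or $F(\alpha)=g(\alpha)$ for some $\alpha\in(0,u_1)$. In the second case we replace $F$ by $g$ on $(0,\alpha)$, which preserves continuity and \eqref{super}. This proves the claim.

Define $f$ by $f'=(F/g)\circ M$. Then $f'$ is locally Lipschitz on $(0,\infty)$, bounded from above near $0$, and positive near $\infty$. Hence $f$ is bounded from below. Since $\mathcal Af=F'\circ M$, inequality \eqref{super} reads
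\[
\mathcal Af+k(1-f')^+\le\gamma+\eps\quad\text{almost everywhere.}
\]
Let $\tau_N$ be the exit time of $X^\nu$ from $(1/N,N)$. By the occupation times formula, $X^\nu$ spends no time in a Lebesgue null set before $\tau_N$. The generalized It\^o formula therefore gives
\[
\mathbb E_x[\nu_{T\wedge\tau_N}]\le(\gamma+\eps)T+f(x)-\inf f .
\]
We have $\tau_N\uparrow\tau^\nu$, and $\nu$ is constant after $\tau^\nu$. Letting $N\to\infty$, dividing by $T$ and letting $T\to\infty$ completes the proof.
\end{proof}

\section{A bound on the loss from using a threshold}\label{sec:upper}

We begin by locating the constants in \eqref{Gamma}. Write $R_n(q,D)$ for the quotient appearing there, and note that $\Gamma_n\ge R_n(1,D)=n$.

\begin{lemma}\label{lem:const}
The supremum in \eqref{Gamma} may be restricted to $q\ge e^{-D}$. For $\Gamma\ge n$, we have $\Gamma_n\le\Gamma$ if and only if
\begin{equation}\label{crit}
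\Lambda(\Gamma,p):=-p-\Gamma\log\Big(1-\frac p\Gamma\Big)\le(\Gamma-n)\log\frac1{1-p}\quad\text{for all }p\in(0,1).
\end{equation}
Moreover, $1.2854<\Gamma_1\le9/7$, and $n+\frac1{8n}\le\Gamma_n\le n+\frac2{5n}$ for all $n$.
\end{lemma}

\begin{proof}
Put $p=1-e^{-D}$. For $q\le e^{-D}$ we have $R_n=1-q+nqD/p$, which increases in $q$. This proves the first claim. For $q=e^{-s}$ with $0\le s\le D$, the inequality $R_n\le\Gamma$ is equivalent to
\[
(e^s-1)p-\Gamma(e^s-1-s)\le(\Gamma-n)D .
\]
The left side is largest at $e^s=\Gamma/(\Gamma-p)\in[1,e^D]$, where it equals $\Lambda(\Gamma,p)$. This gives \eqref{crit}.

For $n=1$ and $\Gamma=9/7$, let $\Phi(p)$ be the left side of \eqref{crit} minus the right side. Then $\Phi(0)=0$, and $\Phi'$ has the sign of $-(p-3/7)(p-6/7)$. Also $7\Phi(6/7)=\log(3^9/49)-6<0$, since $3^9/49<402<e^6$. Thus $\Phi\le0$ and $\Gamma_1\le9/7$. In the other direction,
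\[
\Gamma_1\ge R_1(1/3,\log7)=\frac{12/7+\log7}{2+\log(7/3)}>1.2854 .
\]

Finally, $\Gamma\Lambda(\Gamma,p)=\sum_{i\ge2}p^i/(i\Gamma^{i-2})$ is non-increasing in $\Gamma$ and at least $p^2/2$. For $\Gamma=n+2/(5n)>9/7$, the preceding paragraph gives $\Gamma\Lambda(\Gamma,p)\le\frac{18}{49}D\le\Gamma(\Gamma-n)D$. Hence $\Gamma_n\le n+2/(5n)\le7n/5$. Taking $\Gamma=\Gamma_n$ and $D=1$ in \eqref{crit} gives $\Gamma_n(\Gamma_n-n)\ge(1-e^{-1})^2/2>7/40$, so $\Gamma_n-n\ge1/(8n)$.
\end{proof}

For the rest of this section let Assumption~\ref{ass} hold, and put
\[
\Gamma=\begin{cases}\Gamma_n&\text{if $k$ is non-decreasing,}\\ n+1&\text{otherwise.}\end{cases}
\]
Dividing $g$ and $\kappa$ by $\beta_1$ leaves $\lambda$ and $w_h$ unchanged and divides every $\beta(h)$ by $\beta_1$. We may therefore assume that $\beta_1=1$, and our goal is to show that $\beta^*\le\Gamma$.

The performance of all thresholds is recorded by the function
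\[
z(u)=\int_u^L(\kappa(v)-1)P(u,v)\,dv,\qquad\text{where }P(u,v)=\exp\Big(-\int_u^v\lambda\,ds\Big).
\]
Indeed, $Y(\one_{[u,L)})-Z(\one_{[u,L)})=z(u)-u$. Since $\kappa P=g\,(-\partial_vP)$, we have
\begin{equation}\label{tail}
\int_u^L\kappa(v)P(u,v)\,dv\le\max_{[u,L]}g .
\end{equation}
It follows that $z$ is finite and locally Lipschitz on $(0,L)$, with
\begin{equation}\label{z}
z(u)\le u,\qquad z'=1-\lambda(g-z)\ \text{ a.e.},\qquad z(L-)=0 .
\end{equation}

Fix $h\in\mathcal H_0$, write $w=w_h$, and let
\[
E(a,d)=\int_a^d(g(u)-u)(-w'(u))\,du .
\]
By \eqref{YZ},
\begin{equation}\label{excess}
Y(h)-Z(h)=E(0,L)-Lw(L).
\end{equation}
Outside the open set $\mathcal O=\{u\in(0,L):g(u)>z(u)\}$ the integrand of $E$ is non-positive, because $g(u)\le z(u)\le u$ there. We therefore estimate $E$ on the connected components of $\mathcal O$.

\begin{lemma}\label{lem:comp}
One component of $\mathcal O$ contains $I_n$ and so has right endpoint $L$. At most $n-1$ other components contain a point at which $g'<0$. Every component $(a,d)$ satisfies
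\begin{equation}\label{crude}
E(a,d)\le d\,w(d).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in I_n$, \eqref{tail} gives $z(u)<g(u)$, which proves the first claim. For $i<n$, \eqref{z} shows that on $I_i$
\[
\frac d{du}\Big(P(M(K_i),u)\,(g(u)-z(u))\Big)=P(M(K_i),u)\,(g'(u)-1)<0\quad\text{a.e.}
\]
Hence $\mathcal O\cap I_i$ is empty or an interval, so it meets at most one component. Since $g'\ge0$ outside $I_1\cup\dots\cup I_n$, the second claim follows.

Put $\psi(u)=u-z(u)\ge0$, so that $\psi'=\lambda(g-z)$. Almost everywhere on $\mathcal O$,
\[
(w\psi)'=\lambda w(g-z)-h\lambda w\psi\ \ge\ h\lambda w(g-z-\psi)=(g-u)(-w').
\]
Thus $E(a,d)\le w(d)\psi(d-)$. Finally $z(d-)=g(d)\ge0$, also when $d=L$, and so $\psi(d-)\le d$.
\end{proof}

On the remaining components we need a finer estimate. Its proof is the only place where monotonicity of the quota enters.

\begin{lemma}\label{lem:key}
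Let $(a,d)$ be a component of $\mathcal O$ with $d<L$ on which $g'\ge0$. Then
\[
E(a,d)\le\int_a^d\big((\Gamma-1)w(u)-(n-1)w(d)\big)\,du .
\]
\end{lemma}

\begin{proof}
It is enough to prove the inequality with $a$ replaced by an arbitrary $\alpha\in(a,d)$. Put $q=w(d)>0$. Let $\delta=g-z^+$ if $k$ is non-decreasing, and $\delta=g-z$ otherwise. In both cases $\delta>0$ on $[\alpha,d)$, $\delta(d)=0$, and
\begin{equation}\label{delta}
\delta(\alpha)\ge g(\alpha)-\alpha,\qquad \delta'-\lambda\delta\ge g'-1\ \text{ a.e.}
\end{equation}
The first inequality follows from $z(\alpha)\le\alpha$. By \eqref{z}, the second is an equality if $k$ is not monotone, and it is an equality on $\{z>0\}$ if $k$ is non-decreasing. In the latter case $\delta'-\lambda\delta=g'-\kappa$ almost everywhere on $\{z\le0\}$. On that set $\kappa\le1$, because $\kappa(u)>1$ would give $\kappa>1$ on $[u,L)$ and hence $z(u)>0$. This proves \eqref{delta}.

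Introduce the non-decreasing weight
\[
c(u)=\exp\Big(\int_\alpha^u\frac{g'}{\delta}\,dv\Big)\ge1,\qquad u\in[\alpha,d),
\]
and fix $s\in[\alpha,d)$. By \eqref{delta},
\[
\frac{\partial}{\partial v}\,\frac{P(s,v)\delta(v)}{c(v)}=\frac{P(s,v)}{c(v)}\,(\delta'-\lambda\delta-g')(v)\ge-\frac{P(s,v)}{c(v)} .
\]
Integrating over $(s,d)$ and using $\delta(d)=0$, we obtain
\begin{equation}\label{one}
\frac{\delta(s)}{c(s)}\le\int_s^d\frac{P(s,v)}{c(v)}\,dv .
\end{equation}

We next claim that
\begin{equation}\label{two}
\int_s^d\frac{Q(v)}{c(v)}\,dv\le0,\qquad\text{where }Q(v)=(w(s)-q)P(s,v)+nq-\Gamma w(v).
\end{equation}
Since $0\le h\le1$, we have $w(v)\ge\max\{w(s)P(s,v),q\}$ on $[s,d]$. If $\Gamma=n+1$, this gives $Q\le0$, and \eqref{two} follows. Suppose instead that $k$ is non-decreasing. For $s'\in(s,d]$, substitute $t=\int_s^v\lambda$ and put $D=\int_s^{s'}\lambda$ and $\bar q=q/w(s)$. By \eqref{Gamma},
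\[
\int_s^{s'}Q\lambda\,dv\le w(s)\int_0^D\big((1-\bar q)e^{-t}+n\bar q-\Gamma_n\max\{e^{-t},\bar q\}\big)\,dt\le0 .
\]
Now $\delta\le g$ and $g'\ge0$ give $c'/c\ge g'/g$. Hence $\rho:=1/(\lambda c)=g/(\kappa c)$ is positive and non-increasing. Each set $\{v\in[s,d):\rho(v)>y\}$ is thus empty or an interval starting at $s$, and so
\[
\int_s^d\frac Qc\,dv=\int_s^dQ\lambda\rho\,dv=\int_0^\infty\int_{[s,d)\cap\{\rho>y\}}Q\lambda\,dv\,dy\le0 .
\]
This proves \eqref{two}.

Multiplying \eqref{one} by $w(s)-q\ge0$ and applying \eqref{two} gives
\[
(w(s)-q)\frac{\delta(s)}{c(s)}\le\int_s^d\frac{\Gamma w(v)-nq}{c(v)}\,dv,\qquad s\in[\alpha,d).
\]
We integrate this in $s$ against the measure consisting of a unit atom at $\alpha$ and the density $c'$. This measure gives mass $c(v)$ to $[\alpha,v]$, and $\delta c'/c=g'$. All integrands are non-negative because $\Gamma\ge n$, so Tonelli's theorem yields
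\[
(w(\alpha)-q)\delta(\alpha)+\int_\alpha^d(w-q)g'\,du\le\int_\alpha^d(\Gamma w-nq)\,du .
\]
Integration by parts and \eqref{delta} now give
\begin{align*}
E(\alpha,d)&=(g(\alpha)-\alpha)(w(\alpha)-q)+\int_\alpha^d(g'-1)(w-q)\,du\\
&\le\int_\alpha^d\big((\Gamma-1)w-(n-1)q\big)\,du .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. Then, for every $x>0$,
\[
\sup_{\nu\in\mathcal V}J(x;\nu)\le(n+1)\,\sup_{b>0}J(x;\nu^b).
\]
If $k$ is non-decreasing, then $n+1$ may be replaced by $\Gamma_n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ver} and the normalization $\beta_1=1$, we must show that $Y(h)\le\Gamma Z(h)$ for the arbitrary rule $h\in\mathcal H_0$ fixed above. By \eqref{crude}, the component of $\mathcal O$ ending at $L$ contributes at most $Lw(L)$ to $E(0,L)$, which is offset by the last term in \eqref{excess}.

Call any other component \emph{regular} if $g'\ge0$ on it, and \emph{exceptional} otherwise. Among the right endpoints $d$ of the at most $n-1$ exceptional components, let $d^*$ maximize $d\,w(d)$. Put $d^*=0$ if there are none. Lemmas~\ref{lem:comp} and~\ref{lem:key} give
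\[
Y(h)-Z(h)\le\sum_{(a,d)\text{ regular}}\int_a^d\big((\Gamma-1)w(u)-(n-1)w(d)\big)\,du+\int_0^{d^*}(n-1)w(d^*)\,du .
\]
Write the right side as a single integral over $(0,L)$. We check that its integrand is at most $(\Gamma-1)w(u)$. For $u>d^*$ this is clear. If $u<d^*$ lies in a regular component $(a,d)$, then $d\le d^*$, so $w(d^*)\le w(d)$ and the bound holds. For any other $u<d^*$ the integrand is $(n-1)w(d^*)\le(\Gamma-1)w(u)$. Hence $Y(h)-Z(h)\le(\Gamma-1)Z(h)$.
\end{proof}

\section{A family of extremal populations}\label{sec:lower}

In this section we show that neither constant in Theorem~\ref{thm:upper} can be lowered. The examples are easiest to describe in the coordinate $u$.

A \emph{step model} is a pair $(g,\kappa)$ of positive step functions, with finitely many steps, on a bounded interval $(0,L)$. For any Borel function $h:(0,L)\to[0,1]$ we define $\lambda$, $w_h$, $Y(h)$, $Z(h)$ and $\beta(h)$ as before. The identity $Y(h)=\int_0^L g\,(-w_h')\,du$ still holds. A \emph{peak} is a maximal interval of constancy of $g$ that is higher than both its neighbours, where $g=0$ outside $(0,L)$. The next lemma turns step models into diffusions.

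\begin{lemma}\label{lem:real}
Let $(g,\kappa)$ be a step model on $(0,L)$ with $n$ peaks, and let $\eta>0$. There is a model satisfying Assumption~\ref{ass}, with this $n$ and with $m((0,\infty))=L$, such that
\begin{enumerate}[(i)]
\item $\sigma(x)=\sqrt2\,x$, the drift $\mu$ is smooth with exactly $2n-1$ positive zeros, and both boundaries are natural;
\item $k$ is bounded, and $k$ is non-decreasing if $\kappa$ is;
\item every Borel function $h:(0,L)\to[0,1]$ is a rule, and $J(x;\nu^h)$ differs by less than $\eta$ from the value $\beta(h)$ in the step model.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_0=\frac12\min g$. For small $\eps>0$, round off the jumps of $g$ and tilt its flat pieces to obtain smooth, uniformly bounded functions $g_\eps$ on $(0,L)$ such that $g_\eps\to g$ almost everywhere and $g_\eps'$ has exactly $2n-1$ zeros, all of them sign changes. We do this so that $g_\eps\ge g_0$ on $[\eps,L-\eps]$ and
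\[
g_\eps(u)=g_0u^2/\eps^2\ \text{ on }(0,\eps],\qquad g_\eps(u)=g_0\sqrt{(L-u)/\eps}\ \text{ on }[L-\eps,L).
\]
Put $\kappa_\eps(u)=\kappa(u)\min\{1,u^2/\eps^2\}$ and $\lambda_\eps=\kappa_\eps/g_\eps$. Then $\lambda_\eps\le\max\kappa/g_0$ on $(0,L-\eps)$, and the integral of $\lambda_\eps$ over $(L-\eps,L)$ is $O(\eps)$. Hence $\lambda_\eps\to\lambda$ and $\kappa_\eps\to\kappa$ in $L^1(0,L)$. Replacing $\lambda$ by $\lambda_\eps$ changes $w_h$ by at most $\|\lambda_\eps-\lambda\|_1$, and $Z(h)\ge Le^{-\|\lambda\|_1}$. So the value $\beta(h)$ computed from $(g_\eps,\kappa_\eps)$ converges to that of the step model, uniformly in $h$. Fix $\eps$ so that the difference is less than $\eta$.

The map
\[
x(u)=\Big(\int_u^L\frac{dv}{g_\eps(v)}\Big)^{-1}
\]
is an increasing diffeomorphism from $(0,L)$ onto $(0,\infty)$, with $dx/du=x^2/g_\eps$. Define $\sigma(x)=\sqrt2\,x$, $\mu(x(u))=g_\eps'(u)$, $k(x(u))=\kappa_\eps(u)$ and $\mu(0)=k(0)=0$. The function $B(x(u))=\log g_\eps(u)$ is a primitive of $2\mu/\sigma^2$. With this choice $1/S'(x(u))=g_\eps(u)$ and $m(dx)=du$, so the model has the data $(g_\eps,\kappa_\eps)$.

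A direct computation gives $\mu(x)=-x$ for large $x$, and $\mu(x)=2x/(1-Cx)$ for small $x$, where $C$ is a constant. Thus $\mu$ is smooth on $[0,\infty)$. The density $S'$ is of order $x^{-2}$ near $0$ and tends to infinity at $\infty$, so Assumption~\ref{ass} holds. The logarithm of the unharvested process has constant volatility and bounded drift, so both boundaries are natural. Finally, $\lambda_\eps$ is integrable, and (iii) follows from Lemma~\ref{lem:yield}.
\end{proof}

The idea of the construction is to place a trap just below each productive range of biomass. Full harvesting in a trap acts almost like a reflecting barrier, so a threshold placed below it keeps the population out of the productive range above it.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $C<\Gamma_n$. There is a model satisfying Assumption~\ref{ass} with this $n$, having $\sigma(x)=\sqrt2\,x$, a smooth drift with exactly $2n-1$ positive zeros, natural boundaries and a bounded non-decreasing quota, such that
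\[
\sup_{\nu\in\mathcal V}J(x;\nu)>C\,\sup_{b\ge0}J(x;\nu^b)\qquad\text{for all }x>0 .
\]
If the quota is not required to be monotone, the same holds for every $C<n+1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:real}, it suffices to construct step models. Let $D>0$, let $\lambda_0$ be a positive step function on $(0,D)$, and put
\[
P_0(u)=\exp\Big(-\int_0^u\lambda_0\,dv\Big),\qquad p=\int_0^DP_0\,du\le D .
\]
On $(0,D)$ take $g=p$ and $\kappa=p\lambda_0$. To the right of $D$, append consecutive intervals $T_1,H_1,\dots,T_n,H_n$ with $\kappa=\eps^{-2}$ and the following data:
\[
\begin{array}{c|ccc}
&g&\text{length}&\int\lambda\\\hline
T_1&p&p\eps&1/\eps\\
H_i\ (1\le i\le n)&D/\eps&D\eps^2&\eps\\
T_i\ (2\le i\le n)&\eps&\eps^2&1/\eps
\end{array}
\]
For small $\eps$ the peaks are $H_1,\dots,H_n$, we have $\max g=D/\eps$, and $L=D+O(\eps)$.

Consider a threshold rule $\one_{[u,L)}$ with $u\ge0$. Its value $Y$ is the integral of $g$ against the measure $-w'(v)\,dv$, which has mass at most one. If the rule covers the whole of some $T_i$, then the mass to the right of $T_i$ is at most $e^{-1/\eps}$, and it contributes at most $\xi:=De^{-1/\eps}/\eps$ to $Y$. There are three cases.
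\begin{itemize}
\item If $u\le D$, then $Y\le p+\xi$ and $Z\ge\int_0^DP_0\,dv=p$.
\item If $u$ lies to the right of $T_1$, then the first interval $H_i$ met by the rule has mass at most $\eps$ and contributes at most $D$. Later peaks contribute at most $\xi$, and $T_2,\dots,T_n$ contribute at most $\eps$. So $Y\le D+\eps+\xi$, while $Z\ge D$.
\item If $u\in T_1$, then $Y$ is a convex combination of $p$ and the value of $Y$ for the threshold at the right end of $T_1$. So again $Y\le D+\eps+\xi$ and $Z\ge D$.
\end{itemize}
Thus every threshold yields at most $1+o(1)$ as $\eps\to0$, uniformly in $u$.

Now take $q\in[P_0(D),1]$, choose $s\in[0,D]$ with $P_0(s)=q$, and let $h$ be the indicator of $(0,s)\cup H_1\cup\dots\cup H_n$. The interval $(0,s)$ contributes $(1-q)p$ to $Y(h)$. The interval $H_i$ contributes $qe^{-(i-1)\eps}(1-e^{-\eps})D/\eps$, which tends to $qD$. Therefore
\begin{equation}\label{limit}
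\lim_{\eps\to0}\beta(h)=\frac{(1-q)p+nqD}{\int_0^D\max\{P_0,q\}\,du}.
\end{equation}

If $\lambda_0\equiv1$, then $\kappa$ is non-decreasing for small $\eps$, and the limit \eqref{limit} equals $R_n(q,D)$. By Lemma~\ref{lem:const}, it can be made arbitrarily close to $\Gamma_n$ with $q\ge e^{-D}$. This proves the first claim.

For the second claim take $D=1$ and $q\in(0,1)$. Let $\lambda_0=\zeta^{-1}\log(1/q)$ on $(0,\zeta)$ and $\lambda_0=\zeta$ on $[\zeta,1)$. As $\zeta\to0$ we have $P_0\to q$ pointwise on $(0,1)$, so the right side of \eqref{limit} tends to $n+1-q$. It remains to take $q$ small.
\end{proof}

\begin{remark}
The examples with a non-decreasing quota satisfy every part of Assumption~2.1 in \cite{EMS} except that the drift is not single-peaked.
\end{remark}

\section{Strategies with several bands}\label{sec:bands}

The strategy that beats all thresholds in Theorem~\ref{thm:lower} harvests on $n+1$ intervals. This raises the question of how quickly the loss disappears as more intervals are allowed. Let $\beta_j$ be the supremum of $\beta(\one_A)$ over the sets $A$ with $\inf A>0$ that are unions of at most $j$ intervals, one of which ends at $L$. For $j=1$ this agrees with our earlier notation.

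The following lemma is a form of Howard's policy improvement~\cite{H}, in which the constant of integration $t$ is left free.

\begin{lemma}\label{lem:level}
Let Assumption~\ref{ass} hold, let $h\in\mathcal H_0$ and $0<\theta<\beta(h)$, and put $F(u)=\int_0^u(g'-\theta)w_h\,dv$. For every $t\in(0,F(L))$, the set $A_t=\{F>t\}$ satisfies $\beta(\one_{A_t})>\theta$.
\end{lemma}

\begin{proof}
The set $A_t$ is bounded away from $0$ and contains all points near $L$. Let $\tilde w=w_{\one_{A_t}}$ and $\rho=\tilde w/w_h$. Then $\rho'=(h-\one_{A_t})\lambda\rho$, so $(F-t)\rho'\le0$. For $u$ near $L$ it follows that
\[
\int_0^u(g'-\theta)\tilde w\,dv=\int_0^u\rho F'\,dv=\rho(u)(F(u)-t)+t-\int_0^u(F-t)\rho'\,dv\ge t .
\]
Letting $u\uparrow L$ and using \eqref{YZ}, we get $Y(\one_{A_t})-\theta Z(\one_{A_t})\ge t>0$.
\end{proof}

We now choose the level $t$ so that $A_t$ has few components.

\begin{theorem}\label{thm:bands}
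Let Assumption~\ref{ass} hold. Then, for every $j\ge1$,
\[
\beta_{n+j-1}\ge\frac j{j+1}\,\beta^* .
\]
For $n=1$ and every $j$, the constant $j/(j+1)$ is best possible among the models of Assumption~\ref{ass}, in which the quota need not be monotone.
\end{theorem}

\begin{proof}
Take $h\in\mathcal H_0$ and $0<\theta<j\beta(h)/(j+1)$, and let $F$ be as in Lemma~\ref{lem:level}. Then $F(L)=(\beta(h)-\theta)Z(h)>\theta Z(h)/j$. Since $F\in C^1(0,L)$, almost every $t\in(0,F(L))$ is a regular value of $F$. For such $t$ the set $F^{-1}(t)$ is finite. The number of intervals in $A_t$ is then one more than the number of downcrossings, by which we mean points with $F=t$ and $F'<0$.

The function $F$ is strictly decreasing on each $I_i$. So each of $I_1,\dots,I_{n-1}$ contains at most one downcrossing, and $I_n$ contains none because $F\ge F(L)>t$ there. Let $N(t)$ count the downcrossings outside these intervals. There $g'\ge0$, so $(F')^-\le\theta w_h$. By the area formula, the integral of $N$ is at most the integral of $(F')^-$ over this region. Hence
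\[
\int_0^{F(L)}N(t)\,dt\le\theta Z(h)<jF(L).
\]
Some regular value $t$ therefore has $N(t)\le j-1$, and then $A_t$ consists of at most $n+j-1$ intervals. Lemma~\ref{lem:level} gives $\beta_{n+j-1}>\theta$, and the inequality follows.

For sharpness, consider the step model made of consecutive intervals
\[
H_0,\ G_1,T_1,H_1,\ \dots,\ G_j,T_j,H_j
\]
with the following data, where $0<\eps<1$ and $\kappa$ is constant on each interval:
\[
\begin{array}{c|ccc}
&g&\text{length}&\int\lambda\\\hline
H_i&\eps^{-i}&\eps&\log(1/\eps)\\
G_i&\eps^{-(i-1)}&\eps^{-i}&\eps\\
T_i&\eps^{-(i-1)}&\eps&1/\eps
\end{array}
\]
Here $g$ is non-decreasing, so there is one peak. Harvesting on $H_0\cup\dots\cup H_j$ gives $Y=(j+1)(1-\eps)$ and $Z\le j+(2j+1)\eps$.

Let $A$ be any union of at most $j$ intervals, and write $w$, $Y$ and $Z$ for the quantities belonging to $\one_A$. Let $\omega_i$ be $\eps^{-i}$ times the value of $w$ at the right end of $G_i$, so that $Z\ge\omega_1+\dots+\omega_j$. The set $G_i\cup T_i$ contributes at most $\eps e^\eps\omega_i$ to $Y$. The contribution $y_i$ of $H_i$ is at most $\eps^{-i}$ times the value of $w$ at the left end of $H_i$. Therefore
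\[
y_i\le e^\eps\omega_{i+1}\quad(0\le i<j),\qquad y_i\le\omega_i\quad(1\le i\le j).
\]
Either $A$ misses some $H_l$, or one of its intervals meets two of the sets $H_i$ and thus covers some $T_l$. In both cases $y_l\le e^{-1/\eps}Z$. Using the first bound for $i<l$ and the second for $i>l$, we obtain
\[
Y\le\big(e^\eps+\eps e^\eps+e^{-1/\eps}\big)Z .
\]
Letting $\eps\to0$ and applying Lemma~\ref{lem:real} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:bands} asserts sharpness only for $n=1$ and general quotas. We have not determined the best constants for two or more bands when $n\ge2$ or when the quota is non-decreasing.
\end{remark}

\section{Illustration}\label{sec:ill}

Take $n=1$, $\lambda_0\equiv1$, $D=\log7$ and $q=1/3$ in the proof of Theorem~\ref{thm:lower}. Each upward jump of $g$ becomes a hump of the drift. The population thus has one productive range at low biomass and another at high biomass, separated by a range of slow but positive growth. The quota is $6/7$ in the slow range, and it is relaxed sharply just below the second hump.

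In the limit $\eps\to0$, a threshold at $u\in[0,\log7]$ yields
\[
\frac{6/7}{u+1-e^u/7},
\]
which decreases from $1$ to about $0.44$. Such a threshold uses the generous quota in the trap $T_1$, so the population almost never reaches the upper productive range. A threshold just above the trap exploits that range and also yields $1$, but it gives up all harvesting at lower levels.

The two-band strategy harvests for $u<\log3$ and above the trap. It spends about $70$ per cent of the time in the lower band, which contributes about $0.602$ to its yield. The upper band adds about $0.683$. The total exceeds $1.2854$, so by Lemma~\ref{lem:const} it is within $0.0004$ of $\Gamma_1$.

The table lists the fraction of the optimal yield that thresholds are guaranteed to earn. Its first row was obtained by solving \eqref{crit} numerically and rounding.
\[
\begin{array}{l|ccc}
&n=1&n=2&n=3\\\hline
\text{non-decreasing quota, }1/\Gamma_n&0.778&0.470&0.325\\
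\text{general quota, }1/(n+1)&1/2&1/3&1/4
\end{array}
\]

\end{document}
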